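# A tight bound for regularized descent on monotone variational inequalities, with decreasing regularization or unit steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much the choice of parameters can accelerate Tikhonov-regularized descent and projection methods, in the Euclidean metric, for variational inequalities with a monotone $L$-Lipschitz operator. The task is to solve the problem regularized with parameter $\varepsilon$ to relative error $\delta$, where $\kappa=L/\varepsilon$ is large and $1/\kappa\le\delta\le1/3$. We treat two classes of rules: nonincreasing regularization with any line search in which the regularizing term does not overshoot the origin, and unit steps with arbitrary nonnegative stepsizes and regularization. In both classes the worst-case number of steps, over all dimensions, has exact order $\kappa^2\log^2(1/\delta)/\log\kappa$. One fixed schedule attains this order, and the lower bound holds even when the parameters are chosen with full knowledge of the problem. For unconstrained affine problems, in contrast, a decreasing schedule needs only $O(\kappa\log(1/\delta))$ steps.

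## 1 Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a monotone map $F:X\to\mathbb R^n$, we consider the variational inequality (VI) of finding $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0\qquad\forall x\in X.\tag{P}$$
Replacing $F$ by $F_\varepsilon=F+\varepsilon I$, with $\varepsilon>0$, gives a problem $(P_\varepsilon)$ with a unique solution $x^*_\varepsilon$. If (P) is solvable, $x^*_\varepsilon$ tends to its least-norm solution as $\varepsilon\to0$ [5].

Panicucci, Pappalardo and Passacantando [12] solve a sequence of these problems by Konnov's descent method [9], applied to Fukushima's gap function [6]. With the identity as regularizer and the metric $G=gI$, this function is
$$\varphi_\varepsilon(z)=\max_{y\in X}\Big[\langle F_\varepsilon(z),z-y\rangle-\frac{g\varepsilon}2\|z-y\|^2\Big].$$
Their inner iterations, numbered consecutively, have the form
$$y^k=\Pi_X\big(z^k-s_kF_{\varepsilon_k}(z^k)\big),\qquad z^{k+1}=z^k+t_k(y^k-z^k),\tag{1}$$
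where $\Pi_X$ is the Euclidean projection and $s_k=1/(g\varepsilon_k)$. In their experiments the cost depends strongly on the regularization sequence and on the line search. This raises the question of how fast (1) can be under the best possible choices.

For fixed $\varepsilon_k=\varepsilon$ the answer is classical. Relative error $\delta$ takes order $\kappa^2\log(1/\delta)$ steps, where $\kappa=L/\varepsilon$, and a plane rotation shows that no stepsizes do better. The extragradient method needs only $O(\kappa\log(1/\delta))$ steps [15].

Varying $\varepsilon_k$ with $t_k=1$ gives iterative regularization [2, 3], also studied as the anchored gradient method [13]. For monotone equations it has residual $O(k^{-1/2})$ [4]. Lower bounds of that order are known for methods with constant coefficients [7], but varying coefficients can matter a great deal. Stepsize schedules alone accelerate gradient descent [1, 8], and signed stepsizes that differ between the players make gradient descent-ascent converge [14]. To our knowledge, it was not known whether some schedule makes (1) as fast as the extragradient method.

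We answer this question for two classes of rules. A *run* is a sequence (1) with $z^0=\Pi_X(0)$, $s_k\ge0$, $\varepsilon_k\ge0$ and $t_k\in[0,1]$. It is of

- **type D** if $\{\varepsilon_k\}$ is nonincreasing and $t_ks_k\varepsilon_k\le1$ for all $k$;
- **type U** if $t_k=1$ for all $k$.

Type D contains the method of [12], started at $\Pi_X(0)$, with the identity regularizer, any $g\ge1$, any decreasing regularization sequence and any line search. This covers all the parameter settings tested there. Type U allows arbitrarily long steps and oscillating regularization.

We prove that, for large $\kappa$ and $1/\kappa\le\delta\le1/3$, the optimal worst-case number of steps in both classes has order
$$\mathcal N(\kappa,\delta)=\frac{\kappa^2\log^2(1/\delta)}{\log\kappa}.$$
Thus, at fixed accuracy, tuning gains a factor $\log\kappa$ over the classical bound, and no more.

Section 2 gives the optimal schedule. It also shows that on unconstrained affine problems a schedule does reach the extragradient rate, so the usual linear examples cannot prove the lower bound. Section 3 constructs examples that do.

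We use the following assumptions.

**(A1)** $X\subseteq\mathbb R^n$ is nonempty, closed and convex.

**(A2)** For all $x,y\in X$, $\ \langle F(x)-F(y),x-y\rangle\ge0$ and $\|F(x)-F(y)\|\le L\|x-y\|$.

Multiplying $F$, $\varepsilon$, $\varepsilon_k$ and $1/s_k$ by a common factor changes neither the run nor $\kappa$, so we may normalize $L$. Logarithms are natural unless a base is shown. The letters $c,C,\kappa_0$ denote positive absolute constants. We write $a_+=\max\{a,0\}$ and $[a]_p^q=\min\{\max\{a,p\},q\}$. We identify $\mathbb R^2$ with $\mathbb C$, whose imaginary unit is $\mathbf i$.

## 2 A regularization method with an optimal schedule

In this section $L=1$ and $\varepsilon=1/\kappa\le1$. Put $T_{s,a}(z)=\Pi_X(z-sF_a(z))$ and $R=\|x^*_\varepsilon\|$. For $a>0$ the map $T_{s,a}$ fixes $x^*_a$.

**Lemma 1.** *Let (A1)–(A2) hold.*

*(a) If $0\le sa\le1$, then $T_{s,a}$ is Lipschitz with constant $((1-sa)^2+s^2)^{1/2}$. For $0<a\le1$ and $s=a/2$, this constant is at most $e^{-a^2/4}$.*

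*(b) If $a\ge\varepsilon$, then $\|x_a^*\|\le R$.*

*(c) If $z\in X$ and $z^+=T_{s,\varepsilon}(z)$, then*
$$(1+s\varepsilon)\|z^+-x^*_\varepsilon\|\le\|z-x^*_\varepsilon\|+2s\|z^+-z\|.$$

*Proof.* For (a), expand $\|(1-sa)(x-y)-s(F(x)-F(y))\|^2$ and use (A2). For $s=a/2$ the squared constant is at most $1-a^2/2$.

For (b), adding the two VIs gives $\langle ax_a^*-\varepsilon x^*_\varepsilon,x_a^*-x^*_\varepsilon\rangle\le0$. Hence $(a\|x_a^*\|-\varepsilon R)(\|x_a^*\|-R)\le0$, which excludes $\|x_a^*\|>R$.

For (c), the projection satisfies $\langle z^+-z+sF_\varepsilon(z),z^+-x^*_\varepsilon\rangle\le0$. Combine this with
$$\langle F_\varepsilon(z^+),z^+-x^*_\varepsilon\rangle\ge\varepsilon\|z^+-x^*_\varepsilon\|^2,\qquad\|F_\varepsilon(z^+)-F_\varepsilon(z)\|\le2\|z^+-z\|,$$
and apply the Cauchy–Schwarz inequality. ∎

The method first solves a cheap, strongly regularized problem very accurately. Successive iterates are then so close together that it can afford a long sequence of unstable steps.

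**Algorithm**

0. (Initial step) Set $z=\Pi_X(0)$ and $\ell=\log(6/\delta)$. If $\delta<\kappa^{-1/5}$, apply $T_{\varepsilon/2,\varepsilon}$ exactly $\lceil4\kappa^2\ell\rceil$ times and stop.
1. (Stable phase) Set $a=\kappa^{-1/2}$. Apply $T_{a/2,a}$ exactly $\lceil12\kappa\log\kappa\rceil$ times.
2. (Unstable phase) Set $s=\log\kappa/(4\ell\kappa)$. Apply $T_{s,\varepsilon}$ exactly $p=\lceil2\ell\kappa/s\rceil$ times.

**Theorem 2.** *Let (A1)–(A2) hold, $\kappa\ge\kappa_0$ and $1/\kappa\le\delta\le1/3$. The run generated by the algorithm is of type D and of type U. It stops after at most $C\mathcal N(\kappa,\delta)$ steps, at a point $z$ with $\|z-x^*_\varepsilon\|\le\delta\|x^*_\varepsilon\|$.*

*Proof.* The types and the number of steps follow from the definition of the algorithm. Since $\|z^0\|\le R$, Lemma 1(a) settles the case $\delta<\kappa^{-1/5}$.

In the other case $1/\kappa\le s\le(\log\kappa)/\kappa$ for large $\kappa$. By Lemma 1(a) and (b), step 1 ends at a point $v^0$ with $\|v^0-x_a^*\|\le2\kappa^{-3}R$.

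Let $v^k=T_{s,\varepsilon}^k(v^0)$ and $d_k=\|v^{k+1}-v^k\|$. Since $T_{s,a}$ fixes $x_a^*$, we have $\|T_{s,\varepsilon}(x_a^*)-x_a^*\|\le saR$. Therefore
$$d_0\le saR+6\kappa^{-3}R\le2s\kappa^{-1/2}R.$$
Moreover $ps^2\le\frac12\log\kappa+1$. For $k\le p$, Lemma 1(a) then gives
$$d_k\le e^{ps^2/2}d_0\le4s\kappa^{-1/4}R.$$
Iterating Lemma 1(c), with $\|v^0-x^*_\varepsilon\|\le3R$, we obtain
$$\|v^p-x^*_\varepsilon\|\le3R(1+s\varepsilon)^{-p}+2\kappa\max_{k<p}d_k\le3Re^{-\ell}+8R\kappa^{-1/4}\log\kappa.$$
The first term equals $\delta R/2$. The second is at most $\delta R/2$ for large $\kappa$, because $\delta\ge\kappa^{-1/5}$. ∎

A much larger gain is possible for affine equations.

**Proposition 3.** *Let $X=\mathbb R^n$, let $F$ be affine and satisfy (A2), and let $0<\delta\le1/3$. There is a run of both types, with parameters depending only on $\kappa$ and $\delta$, such that $\|z^N-x^*_\varepsilon\|\le\delta\|x^*_\varepsilon\|$ for $N=\lceil6\kappa\log(2/\delta)\rceil$.*

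*Proof.* We evaluate a truncated exponential series by Horner's rule. Write $F(x)=Ax+F(0)$, and set
$$\ell=\log(2/\delta),\qquad\tau=\ell\kappa,\qquad\pi_j=e^{-\ell}\sum_{q\ge j}\frac{\ell^q}{q!},\qquad\lambda_j=\frac{\varepsilon\pi_j}{\pi_{j+1}}.$$
The ratio $\pi_{j+1}/(\pi_j-\pi_{j+1})=\sum_{q\ge1}\ell^qj!/(j+q)!$ decreases in $j$, so $\lambda_j$ increases.

Take $\varepsilon_k=\lambda_{N-1-k}$, $s_k=1/\varepsilon_k$ and $t_k=1$. Then $z^{k+1}=-F(z^k)/\varepsilon_k$, and hence
$$z^N=-\sum_{j<N}\frac{(-A)^jF(0)}{\lambda_0\cdots\lambda_j},\qquad\frac1{\lambda_0\cdots\lambda_j}=\frac{\pi_{j+1}}{\varepsilon^{j+1}}=\int_0^\tau e^{-\varepsilon t}\frac{t^j}{j!}\,dt.$$
Since $F(0)=-(A+\varepsilon I)x^*_\varepsilon$, the full series equals $(I-e^{-\tau(A+\varepsilon I)})x^*_\varepsilon$. By monotonicity of $A$, this is within $e^{-\ell}R=\delta R/2$ of $x^*_\varepsilon$. The omitted terms have norm at most $2R\sum_{j>N}\tau^j/j!\le2^{1-N}R\le\delta R/2$. ∎

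**Remark 4.** The Armijo rule of [12] already has the exponent 2. Take $g=1$, decrease constant $\varepsilon/2$ and backtracking factor $\gamma$. Then
$$\varphi_\varepsilon(z)=\langle F(z),z\rangle+h(z)+h^*(-F(z)),$$
where $h=\frac\varepsilon2\|\cdot\|^2$ on $X$ and $h=+\infty$ elsewhere. Let $d=y-z$ be the search direction. Strong convexity of $h$, the $1/\varepsilon$-smoothness of $h^*$ and (A2) give $\varphi_\varepsilon(z)\ge\frac\varepsilon2\|d\|^2$ and
$$\varphi_\varepsilon(z+td)\le(1-t)\varphi_\varepsilon(z)-\tfrac\varepsilon2\,t\,(1-t-t\kappa^2)\|d\|^2.$$
So the accepted step satisfies $t\ge\gamma/(1+\kappa^2)$. Its decrease $D\ge\frac\varepsilon2t\|d\|^2$ also satisfies $D\ge t\varphi_\varepsilon(z)-t\kappa^2D$. Hence each inner iteration multiplies the gap by at most $1-\gamma/(1+2\kappa^2)$.

## 3 Worst-case examples

**Theorem 5.** *Let $\kappa\ge\kappa_0$ and $1/\kappa\le\delta\le1/3$. There are two solvable problems satisfying (A1)–(A2), of dimension at most $C\mathcal N(\kappa,\delta)$:*

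*(a) one with $X=\mathbb R^n$ and $F$ piecewise affine;*

*(b) one with $X$ a polytope and $F$ affine with a skew-symmetric matrix.*

*Every run of type D on the first, and every run of type U on the second, satisfies*
$$\|z^k-\bar x\|>\delta\|\bar x\|\qquad\text{for all }k\le c\,\mathcal N(\kappa,\delta).$$
*This holds both for $\bar x=x^*_\varepsilon$ and for the least-norm solution $\bar x=x^*$ of (P).*

The problem is fixed before the run. The bound therefore covers every adaptive rule within the two types, whatever information it uses.

Both examples have a chain of slow variables that must move one after another, as in classical lower bounds [11]. They also have many rotating planes. Traversing the chain quickly amplifies any rotation, so a fast run must avoid exciting the planes. We prevent this by using more planes than the run has steps. A related phenomenon is delayed loss of stability in slow-fast systems, which also depends on regularity [10].

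**Common notation.** Normalize $L=2$, so that $\varepsilon=2/\kappa$. Let $J'=\lfloor\log_4(1/(3\delta))\rfloor$, and set
$$(r,J)=\begin{cases}(1/4,\ J')&\text{if }J'\ge240,\\(4,\ 240)&\text{otherwise.}\end{cases}$$
Define
$$\nu=12\varepsilon(4r)^{2J},\qquad\nu_q=\nu(4r)^{-2q},\qquad\sigma=9\nu,\qquad V=1/\sigma,$$
$$N=\lfloor10^{-6}J^2V^2/\log V\rfloor,\qquad m=2N+2.$$
For $0\le q\le J$ we have $12\varepsilon\le\nu_q\le\nu$ and $r^{2q}\nu_q=16^{-q}\nu$.

The number $(4r)^{2J}$ takes only two values. Thus $V$ has order $\kappa$, $J$ has order $\log(1/\delta)$, and $N$ has order $\mathcal N(\kappa,\delta)$. All estimates below are for $\kappa\ge\kappa_0$. In particular,
$$240\le J\le\log V,\qquad m\le V^3,\qquad e^{2N\sigma^2}\le V^{1/2}.\tag{2}$$

A point is $z=(x_0,\dots,x_J,w_1,\dots,w_m)\in\mathbb R^{J+1}\times\mathbb C^m$. We write $\xi_q=x_q/r^q$ and $u=\xi_0$, and denote the components of $F$ by $F_q$ and $F_{w_j}$. For a run we put
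$$b_k=t_ks_k,\qquad c_k=1-b_k\varepsilon_k.$$
In both examples, $x^*$ and $x^*_\varepsilon$ will satisfy
$$5.5\le\xi_q\le6\quad(0\le q\le J),\qquad\|w\|\le1/4.\tag{3}$$

**Lemma 6.** *Let a set $I$ of at most $N$ indices contain $J$ disjoint subsets, on each of which $\sum b_k\ge V$. Then $\prod_{k\in I}(1+b_k^2/72)\ge V^{60}$.*

*Proof.* At least $J/2$ of the subsets have at most $2N/J$ elements. It suffices to show that each of these has
$$S:=\sum\log(1+b_k^2/72)\ge(120/J)\log V.$$
The right-hand side is at most $\frac12\log V$. There are three cases.

If some $b_k\ge\sqrt V$, then $S\ge\log(V/72)\ge\frac12\log V$.

If the terms with $1<b_k<\sqrt V$ sum to at least $V/2$, there are at least $\sqrt V/2$ of them. Then $S\ge\sqrt V/288\ge\frac12\log V$.

Otherwise the terms with $b_k\le1$ sum to at least $V/2$. For these, $\log(1+b_k^2/72)\ge b_k^2/144$. The Cauchy–Schwarz inequality gives $S\ge JV^2/(1152N)\ge(120/J)\log V$. ∎

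**Example 3.1** (a piecewise affine equation). Let
$$\omega=\frac1{2m},\qquad\eta=\omega\nu,\qquad\theta_j=\frac12+(j-1)\omega,\qquad\phi_j(u)=[u-\theta_j]_0^\omega,\qquad\psi(\xi)=3[\xi-3]_0^2.$$
On the whole space define
$$\begin{aligned}F_0&=\nu\big([u]_2^6-6\big)+\eta\sum_{j=1}^m\big(\phi_j(u)-\omega\big),\\F_q&=r^q\nu_q\big(\xi_q-\psi(\xi_{q-1})\big),&&1\le q\le J,\\F_{w_j}&=(\mathbf i+\eta)w_j-\eta\phi_j(u),&&1\le j\le m.\end{aligned}$$
Since $\sum_j|\phi_j(u)-\phi_j(u')|\le|u-u'|$, the Lipschitz constant of $F$ is $1+O(\nu)\le2$.

To check monotonicity, let $\Delta$ denote a difference between two points. Put $D_0=|\Delta[u]_2^6|$ and $D_q=|\Delta\xi_q|$ for $q\ge1$. Then
$$\begin{aligned}\langle\Delta F,\Delta z\rangle\ \ge\ &\nu\sum_{q\ge0}16^{-q}D_q^2-3\nu\sum_{q\ge1}16^{-q}D_{q-1}D_q\\&+\eta\sum_j\big(|\Delta\phi_j|^2+|\Delta w_j|^2-|\Delta\phi_j||\Delta w_j|\big).\end{aligned}$$
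The second line is nonnegative. So is the first, because $3D_{q-1}D_q\le\frac92D_{q-1}^2+\frac12D_q^2$.

For $a\in\{0,\varepsilon\}$, the point with $\xi_q=6\nu_q/(\nu_q+a)$ and $w_j=\eta\omega/(\mathbf i+\eta+a)$ is a zero of $F+aI$. The other zeros of $F$ differ from the one for $a=0$ only in having $u>6$. Hence (3) holds.

**Proposition 7.** *In Example 3.1, every run of type D with $\xi_J^N>3$ has $\|w^N\|\ge V$.*

*Proof.* The run is $z^{k+1}=c_kz^k-b_kF(z^k)$, with $z^0=0$ and $0\le c_k\le1$.

*The chain.* Let $n_q$ be the first index with $|\xi_q^k|>3$. For $q\ge1$, the variable $\xi_q$ is zero up to and including time $n_{q-1}$. Hence $n_0<\dots<n_J\le N$. For $k<n_q$ we have $|\xi_q^{k+1}|\le|\xi_q^k|+\sigma b_k$, so
$$\sum_{n_{q-1}\le k<n_q}b_k\ge V\qquad(1\le q\le J).\tag{4}$$

*A threshold that the run jumps over.* We have $0\le-F_0\le4\nu+\eta$. Since $\{\varepsilon_k\}$ is nonincreasing, induction gives
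$$u^k\ge0,\qquad\varepsilon_ku^k\le4\nu+\eta.\tag{5}$$
The $N+1$ intervals $(\theta_j,\theta_j+2\omega)$ with $j$ odd are disjoint subsets of $[1/2,1]$. Fix one that contains none of $u^1,\dots,u^N$. Let $k_0\le n_0$ be the first index with $u^k>\theta_j$, and put $h=\theta_j+\omega$. Then
$$u^{k_0}\ge h+\omega,\qquad w_j^{k_0}=0.$$
For $k\ge k_0$, (5) gives $\varepsilon_k\le(4\nu+\eta)/(h+\omega)$. Consequently
$$\varepsilon_kh\le4\nu,\qquad\varepsilon_k+\eta\le\sigma.\tag{6}$$

Call a step $k\ge k_0$ *long* if $b_k>V/2$. We claim that $\phi_j(u^k)$ can decrease only at a long step. If $u^k\le2$, then (6) gives
$$u^{k+1}\ge c_ku^k+4\nu b_k\ge c_ku^k+(1-c_k)h\ge\min\{u^k,h\}.$$
If $u^k>2$ and the step is not long, then $c_k\ge1/2$, so $u^{k+1}>1\ge h$. This proves the claim.

*Amplification.* For $k\ge k_0$, put $f=\eta\omega\ge V^{-8}$ and
$$\bar w_k=\frac{\eta\phi_j(u^k)}{\mathbf i+\eta+\varepsilon_k},\qquad e_k=w_j^k-\bar w_k,\qquad\mu_k=1-b_k(\mathbf i+\eta+\varepsilon_k),\qquad P_k=\prod_{l=k_0}^{k-1}\mu_l.$$
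Then $|e_{k_0}|\ge f/2$ and $e_{k+1}=\mu_ke_k+\bar w_k-\bar w_{k+1}$. By (6),
$$|\mu_k|^2\ge1-2\sigma b_k+b_k^2\ge(1-2\sigma^2)(1+b_k^2/2).$$
Together with (2), this shows that $|P_k|\ge V^{-1/2}(V/3)^p$ whenever the product contains $p$ long steps. By (4) and Lemma 6, it also gives $|P_N|\ge V^{29}$.

Next,
$$|\bar w_k-\bar w_{k+1}|\le f(\varepsilon_k-\varepsilon_{k+1})+\eta\,|\phi_j(u^k)-\phi_j(u^{k+1})|.$$
By the claim, the last term vanishes before the first long step. Its sum over a long step and the following steps that are not long is at most $2f$. Therefore
$$\Big|\frac{e_N}{P_N}-e_{k_0}\Big|\le\sum_{k=k_0}^{N-1}\frac{|\bar w_k-\bar w_{k+1}|}{|P_{k+1}|}\le fV^{1/2}\Big(\sigma+2\sum_{p\ge1}(3/V)^p\Big)\le\frac f4.$$
Thus $|w_j^N|\ge V^{29}f/4-f\ge V$. ∎

If the regularization may increase, a run can revisit a threshold and try to cancel the rotation created there. In the next example the rotation is forced by feasibility, whatever the earlier steps were.

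**Example 3.2** (a skew-symmetric problem on a polytope). Now let
$$K=V^2,\qquad\zeta=V^{-12},\qquad\omega=\frac{\zeta}{2mK},\qquad\theta_j=1+(2j-1)\omega,$$
and define the rectangles
$$Q_j(u)=\{w\in\mathbb C:\ K(\theta_j-u)\le\operatorname{Re}w\le K,\ \ |\operatorname{Im}w|\le K\}.$$
The feasible set is
$$X=\{z:\ 1\le u\le6,\ \ 0\le\xi_q\le u\ (1\le q\le J),\ \ w_j\in Q_j(u)\ (1\le j\le m)\}.$$
With the conventions $\xi_{-1}=6$ and $\xi_{J+1}=0$, define
$$F_q=-r^q\nu_q\Big(\xi_{q-1}-3-\frac{\xi_{q+1}}{16}\Big)\quad(0\le q\le J),\qquad F_{w_j}=\mathbf iw_j.$$
Since $\partial F_q/\partial x_{q+1}=\nu_q/(16r)=-\partial F_{q+1}/\partial x_q$, the matrix of $F$ is skew-symmetric. Its norm is 1.

Let $x^*$ be the point with all $\xi_q=6$ and $w=0$. At this point $F_q\le-2r^q\nu_q$, so $F_q+\varepsilon x_q<0$. Hence $x^*$ solves both (P) and $(P_\varepsilon)$.

Any solution $z$ of (P) satisfies $\langle F(x^*),z-x^*\rangle\le0$, so it has all $\xi_q=6$. It then has $w=0$, because $0$ is interior to each $Q_j(6)$. Thus $x^*$ is the only solution and (3) holds.

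**Proposition 8.** *In Example 3.2, every run of type U with $\xi_J^N>3$ has $\|w^N\|\ge V$.*

*Proof.* The run is $z^{k+1}=\Pi_X(\tilde z)$, where $\tilde z=c_kz^k-b_kF(z^k)$ and $c_k\le1$. Put
$$\mu_k=|c_k-\mathbf ib_k|,\qquad M_k=\max_j|w_j^k|\le6K.$$
Then $|\tilde w_j|=\mu_k|w_j^k|$. Call step $k$ *free* if $w^{k+1}=\tilde w$.

*The projection.* Once $u^{k+1}$ is known, the other coordinates are
$$\xi_q^{k+1}=[\tilde\xi_q]_0^{u^{k+1}},\qquad w_j^{k+1}=\Pi_{Q_j(u^{k+1})}(\tilde w_j).$$
Each rectangle is within distance $\zeta$ of $0$, so
$$M_{k+1}\le\mu_kM_k+\zeta.\tag{7}$$
The value $u^{k+1}$ minimizes over $[1,6]$ a convex function with derivative
$$u-\tilde u-\sum_{q\ge1}r^{2q}(\tilde\xi_q-u)_+-K\sum_j\big(K(\theta_j-u)-\operatorname{Re}\tilde w_j\big)_+.\tag{8}$$
Applying (8) to $\tilde z=0$ shows that $u^0=1$, since $Km\zeta<1$.

Let $\bar u=(c_k)_+u^k+\sigma b_k$. Then $\tilde\xi_q\le\bar u$ for $0\le q\le J$, so the first sum in (8) vanishes for $u\ge\bar u$. Suppose that $u^{k+1}>1$. Then (8) is nonpositive at $u^{k+1}$, and we obtain
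$$u^{k+1}\le\bar u+Km(\zeta+\mu_kM_k)\le(1+\sigma^2)\mu_ku^k+Km(\zeta+\mu_kM_k).\tag{9}$$
If the step is also free, the second sum in (8) vanishes and $u^{k+1}\le\bar u$. The Cauchy–Schwarz inequality then gives
$$(u^{k+1}/u^k)^2\le(1+2\sigma^2)(c_k^2+b_k^2/2).$$
Since $u^{k+1}/u^k\le6$, such a step satisfies
$$\mu_k^2\ge\frac{(u^{k+1}/u^k)^2}{1+2\sigma^2}\Big(1+\frac{b_k^2}{72}\Big).\tag{10}$$

*A threshold that the run jumps over.* One of the $m$ disjoint intervals $(\theta_j-\omega,\theta_j+\omega)$ contains none of $u^0,\dots,u^N$. Fix this $j$. We have $u^0=1$ and $u^N\ge\xi_J^N>3$, so there is a last index $k_0<N$ with $u^{k_0}\le\theta_j-\omega$. Feasibility gives $|w_j^{k_0}|\ge K\omega$.

For $k_0\le k<N$ we have $u^{k+1}\ge\theta_j+\omega>1$. Every boundary point of $Q_j(u^{k+1})$ therefore has modulus at least $K\omega$, and
$$|w_j^{k+1}|\ge\min\{\mu_k|w_j^k|,\ K\omega\}.\tag{11}$$

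*The rotation cannot be damped away.* Fix $l\ge k_0$ and put $P_k=\mu_l\cdots\mu_{k-1}$ for $l\le k\le N$. These products are positive by (9). Let $P$ be the smallest of them. From (7) we get $M_k/P_k\le6K+N\zeta/P$. Dividing (9) by $P_{k+1}$ gives
$$\frac{u^{k+1}}{P_{k+1}}\le(1+\sigma^2)\frac{u^k}{P_k}+Km\Big(6K+\frac{m\zeta}P\Big).$$
We iterate this up to an index where $P_k=P$. Using $1\le u^k\le6$ and (2),
$$\frac1P\le V^{1/2}\Big(6+6K^2m^2+\frac{Km^3\zeta}P\Big)\le V^{1/2}(6+6V^{10})+\frac1{2P}.$$
Hence $P\ge V^{-11}$ for every $l\ge k_0$. Since $K\omega\ge V^{-16}$, (11) implies
$$M_k\ge V^{-27}\qquad(k_0\le k\le N).\tag{12}$$

*Amplification.* Let $k_1\in[k_0,N]$ be the least index such that steps $k_1,\dots,N-1$ are all free. By (10), (2) and $u^N/u^{k_1}\ge1/2$,
$$M_N\ge\tfrac12V^{-1/2}M_{k_1}\prod_{k=k_1}^{N-1}\big(1+b_k^2/72\big)^{1/2}.\tag{13}$$

Suppose first that $u^{k_1}>2$. Then $k_1>k_0$ and step $k_1-1$ is not free. Some $w_l^{k_1}$ thus lies on the boundary of $Q_l(u^{k_1})$, so $M_{k_1}\ge K/2$. Now (13) gives $M_N\ge V$.

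Suppose instead that $u^{k_1}\le2$, so that all $\xi_q^{k_1}\le2$. For $q\ge1$, a step increases $\xi_q$ by at most $\sigma b_k$, and does not increase it at all if $\xi_{q-1}^k\le3$. Let $n_q$ be the first index after $k_1$ with $\xi_q^k>3$. Then $n_0<\dots<n_J\le N$ and (4) holds. Lemma 6, (12) and (13) give $M_N\ge\frac12V^{5/2}\ge V$. ∎

*Proof of Theorem 5.* A run can be stopped at any $k\le N$ and continued with null steps of the same type. It is therefore enough to consider $z^N$. Let $\bar x\in\{x^*,x^*_\varepsilon\}$. By (3), $\|\bar x\|\le6.5\max\{1,r^J\}$.

If $\xi_J^N\le3$, then $\|z^N-\bar x\|\ge2.5\,r^J>\delta\|\bar x\|$. Here we use $\delta\le1/3$ when $r=4$, and $r^J\ge3\delta$ when $r=1/4$.

If $\xi_J^N>3$, Propositions 7 and 8 give $\|z^N-\bar x\|\ge V-1>\|\bar x\|$. ∎

The same examples give a lower bound for the natural residual $\rho(z)=\|z-\Pi_X(z-F(z)/L)\|$.

**Corollary 9.** *For each of the types D and U and every sufficiently large $k$, there is a solvable problem satisfying (A1)–(A2), with least-norm solution $x^*\ne0$, on which every run of that type has*
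$$\min_{l\le k}\rho(z^l)\ge\frac{c\,\|x^*\|}{\sqrt{k\log k}}.$$

*Proof.* Take $\delta=1/3$, so that $r=4$ and $J=240$. Take $\kappa=C\sqrt{k\log k}$, with $C$ large enough that $N\ge k$. Then $\|x^*\|$ is bounded and $\alpha=\min_qr^q\nu_q$ has order $1/\kappa$. By Propositions 7 and 8, it suffices to show that a feasible $z$ with $\rho(z)\le\alpha/8$ has $\xi_J>3$ and $\|w\|\le2$.

In Example 3.1 the hypothesis reads $\|F(z)\|\le\alpha/4$. This gives $\xi_q\ge5.75$ successively for $q=0,\dots,J$, and also $\|w\|\le1$.

In Example 3.2, put $\hat z=\Pi_X(z-F(z)/2)$. The projection inequality and (A2) give
$$\langle F(y),\hat z-y\rangle\le4\rho(z)\|\hat z-y\|\qquad\forall y\in X.$$
Choose $y=x^*+(0,v)$, where $\|v\|\le1$ and $\langle\mathbf iv,\hat w\rangle=\|\hat w\|$. The left-hand side is at least $\alpha\|\hat z-x^*\|$, and the right-hand side is at most $\frac\alpha2(\|\hat z-x^*\|+1)$. Hence $\|\hat z-x^*\|\le1$, and so $\|z-x^*\|\le2$. ∎

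## 4 Conclusions

Theorems 2 and 5 determine the optimal order of the number of steps for scheme (1), both with nonincreasing regularization (type D) and with unit steps (type U). At fixed accuracy the best schedule saves exactly a factor $\log\kappa$. No rule of either type reaches the extragradient rate, although Proposition 3 shows that tests on affine equations could suggest otherwise. The residual rate $k^{-1/2}$ can be improved by at most a factor $\sqrt{\log k}$.

The lower bounds are asymptotic, their constants are large, and their dimension grows with $\kappa$. They do not cover non-scalar metrics, nonlinear regularizers, or runs that combine damped steps with oscillating or overshooting regularization. These cases remain open.

## References

[1] J. M. Altschuler, P. A. Parrilo, "Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule", Journal of the ACM, vol. 72, 2025.

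[2] A. B. Bakushinskii, B. T. Polyak, "On the solution of variational inequalities", Soviet Mathematics Doklady, vol. 15, 1974.

[3] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space", Journal of Mathematical Analysis and Applications, vol. 48, 1974.

[4] Z. Chen, "A unifying view of anchoring via operator-side Tikhonov regularization", arXiv:2605.30905, 2026.

[5] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[6] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems", Mathematical Programming, vol. 53, pp. 99–110, 1992.

[7] N. Golowich, S. Pattathil, C. Daskalakis, "Tight last-iterate convergence rates for no-regret learning in multi-player games", arXiv:2010.13724, 2020.

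[8] B. Grimmer, "Provably faster gradient descent via long steps", SIAM Journal on Optimization, vol. 34, 2024.

[9] I. Konnov, "Descent methods for nonsmooth variational inequalities", Computational Mathematics and Mathematical Physics, vol. 46, pp. 1186–1192, 2006.

[10] A. I. Neishtadt, "Persistence of stability loss for dynamical bifurcations I", Differential Equations, vol. 23, 1987.

[11] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[12] B. Panicucci, M. Pappalardo, M. Passacantando, "A descent method for nonsmooth variational inequalities via regularization", WSEAS Transactions on Mathematics.

[13] E. K. Ryu, K. Yuan, W. Yin, "ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems", arXiv:1905.10899, 2019.

[14] H. Shugart, J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge", arXiv:2505.01423, 2025.

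[15] P. Tseng, "On linear convergence of iterative methods for the variational inequality problem", Journal of Computational and Applied Mathematics, vol. 60, 1995.
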